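# Alternating forward–backward splitting cannot beat $n^{-1/2}$ with predetermined long steps

Claude

*Autonomous unpublished manuscript*

**Abstract**
We determine the best worst-case order of the alternating forward–backward penalty method of Molinari, Peypouquet and Roldan when its relaxation parameter follows an arbitrary positive schedule, fixed in advance. For each schedule of length $n$, we construct a normalized convex problem of dimension $O(n)$ on which the infeasibility, the absolute objective error and the Bregman-type divergence are all at least a universal constant times $n^{-1/2}$. This holds for all positive step sizes and at every convex combination of the iterates. Constant parameters, chosen in terms of $n$, attain this order. Thus predetermined long steps, which accelerate the gradient and proximal-gradient methods, do not accelerate this one. We also show that, if the iterates are bounded on all normalized problems in Hilbert spaces, then the relaxation parameters have bounded averages.

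**Keywords** Convex optimization · Forward–backward splitting · Lower bounds · Long steps

## 1 Introduction

The classical analysis of the gradient method bounds the step size in terms of the Lipschitz constant of the gradient, and yields function values of order $1/n$. This order can be improved by changing nothing but the step sizes. Occasional long steps give better constants [8], and the *silver* schedule of Altschuler and Parrilo [1] gives the rate $n^{-\log_2(1+\sqrt2)}\approx n^{-1.27}$. Bok and Altschuler [3] proved that this rate survives when a proximal step follows each gradient step. Lower bounds for predetermined schedules came later, with the work of Ma and Chen [12] and its refinements [10,16]. The silver rate is now known to be optimal for the gradient method (see [9] and the references therein).

For convex problems with linear constraints, the benchmark is $1/n$. It is a lower bound for first-order methods [14], and it is attained by the averages of primal-dual algorithms such as Condat's [5,6]. Penalization offers a purely primal alternative. Here, the known guarantees are of order $n^{-1/2}$ without momentum and $1/n$ with it [11,15] (see also [4] for hierarchical problems).

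Building on [2], Molinari, Peypouquet and Roldan [13] proposed a penalty method for two blocks of variables coupled by an affine constraint $Ax+By=c$. It takes a gradient step in $x$, followed by a proximal step in $y$. They assume that the relaxation parameter $\gamma$, which is the effective step length on the penalty term, is constant and smaller than $2/\|A\|^2$. Their rate for the best and averaged iterates is slightly slower than $n^{-1/2}$. For bounded $\gamma$, a scalar example shows that $n^{-1/2}$ cannot be beaten, so any substantial gain from tuning must come from long steps. There are good reasons to expect such a gain. The gradient step can be accelerated, and the proximal step tolerates any length. Moreover, if the proximal term is deleted, the silver schedule solves polyhedral feasibility problems at the rate $n^{-0.635}$.

We prove that there is no such gain: over all positive predetermined schedules $(\gamma_k)$, the optimal worst-case order is $n^{-1/2}$. The obstruction comes from the alternation itself. A gradient step of length $\gamma$ can amplify an error by a factor of order $\gamma$, and the proximal step *in the other block* can turn this into a displacement of order $\gamma^{3/2}$. We build a polyhedron along which these displacements are multiplied together. The idea of selecting the longest steps, and letting each one activate a new coordinate, is due to Ma and Chen [12], and is developed in [10,16]. What is new here is the amplification with exponent $3/2$, its realization for arbitrary penalty weights, and a selection rule that controls all the iterates at once. The last point matters because averaging removes the $n^{-1/2}$ barrier for some other splitting methods [7].

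Section 2 fixes the setting and states the lower bound, which is proved in Sect. 3. There we also give a matching upper bound, necessary conditions for the iterates to be bounded, and an extension to weaker proximal terms. Section 4 contains two examples and a comparison with exact minimization in the second block.

## 2 Algorithm, hypotheses and main result

Given real Hilbert spaces $X$, $Y$, $Z$, bounded linear operators $A:X\to Z$, $B:Y\to Z$ and $c\in Z$, consider the problem

$$\min\{f(x)+g(y)\ :\ Ax+By=c\}. \tag{$\mathcal P$}$$

Write $F(x,y)=f(x)+g(y)$ and $r(x,y)=Ax+By-c$, and let $F^*$ be the optimal value. For positive step sizes $\lambda_k$ and relaxation parameters $\gamma_k$, the method is

$$x_{k+1}=x_k-\lambda_k\nabla f(x_k)-\gamma_kA^*r(x_k,y_k), \tag{1}$$

$$y_{k+1}=\operatorname{Argmin}_{y\in Y}\left\{g(y)+\frac{\gamma_k}{2\lambda_k}\|r(x_{k+1},y)\|^2+\frac1{2\lambda_k}\|y-y_k\|^2\right\}. \tag{2}$$

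For constant $\gamma_k$, this is the algorithm of [13] with exact proximal steps. An *instance* is a problem $(\mathcal P)$ together with a starting point $(x_0,y_0)$. We normalize instances as follows.

**Hypothesis (H):**

- $(\mathbf H_1)$ The function $f:X\to\mathbf R$ is convex with $1$-Lipschitz gradient, $g:Y\to\mathbf R\cup\{+\infty\}$ is proper, lower-semicontinuous and convex, $\|A\|\le1$ and $\|B\|\le1$.
- $(\mathbf H_2)$ There is a triple $(x^*,y^*,z^*)$ with $\|(x_0,y_0)-(x^*,y^*)\|\le1$, $\|z^*\|\le1$ and

$$-A^*z^*=\nabla f(x^*),\qquad -B^*z^*\in\partial g(y^*),\qquad r(x^*,y^*)=0. \tag{3}$$

A *multiplier* is any $z^*$, of any norm, that satisfies (3) with some $(x^*,y^*)$. The Bregman-type divergence used in [13] is

$$d_{z^*}(x,y)=F(x,y)-F^*+\langle z^*,r(x,y)\rangle,$$

and it is nonnegative on $X\times Y$. We set $\kappa=2^{-19}$, a constant that we have not tried to optimize.

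**Theorem 1** *Let $n\ge1$ and $\gamma_0,\dots,\gamma_{n-1}>0$. There is an instance satisfying* (**H**), *with $f=0$ and $\dim X+\dim Y\le4n+2$, such that*

$$\min\Big\{\|r(x,y)\|,\ |F(x,y)-F^*|,\ d_{z^*}(x,y)\Big\}\ge\frac{\kappa}{\sqrt n}$$

*for all $\lambda_0,\dots,\lambda_{n-1}>0$, every multiplier $z^*$, and every convex combination $(x,y)$ of the points $(x_0,y_0),\dots,(x_n,y_n)$ generated by* (1)–(2).

The schedule $(\gamma_k)$ may depend on $n$, and need not be monotone or bounded. The step sizes $\lambda_k$ and the averaging weights may even be chosen with full knowledge of the instance.

## 3 Worst-case analysis and rate

We first work with feasibility problems, where $f=0$, $c=0$ and $g$ is the indicator function $\iota_K$ of a polyhedron $K$. For later use, we give the second block its own parameters $\tau_k\ge\gamma_k$, and study

$$\begin{aligned}x_{k+1}&=x_k-\gamma_kA^*r(x_k,y_k),\\ y_{k+1}&=\operatorname{Argmin}_{y\in K}\left\{\frac{\tau_k}2\|r(x_{k+1},y)\|^2+\frac12\|y-y_k\|^2\right\}.\end{aligned} \tag{4}$$

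If $\tau_k=\gamma_k$, this is (1)–(2), whatever the value of $\lambda_k$.

Fix $m\ge1$ *marked* indices $0\le t_1<\dots<t_m<n$ with $\gamma_{t_i}\ge1$, and put $t_0=-1$, $t_{m+1}=n$. For $1\le i\le m$, set

$$U_i=1+\sum_{t_{i-1}<k<t_i}\gamma_k,\qquad T_i=\sum_{t_i\le k<t_{i+1}}\tau_k,$$

choose any $V_i\ge T_i$, and define

$$\alpha_i=\frac1{\sqrt{8U_i}},\qquad\beta_i=\frac1{2\sqrt{T_i}},\qquad\omega_i=\frac1{2\sqrt{V_i}},\qquad b_i=\frac1{2\sqrt{\tau_{t_i}}}.$$

The *chain* associated with these data is the following instance. The variables are $x=(\xi_0,\dots,\xi_m)\in\mathbf R^{m+1}$ and $y=(s_i,u_i,w_i)_{i=1}^m\in\mathbf R^{3m}$. The residual $Ax+By=(P_i,Q_i,R_i)_{i=1}^m$ has components

$$P_1=\alpha_1(\xi_0-\xi_1),\qquad P_i=\beta_{i-1}u_{i-1}-\alpha_i\xi_i\quad(i\ge2),$$

$$Q_i=\tfrac12\xi_i-s_i,\qquad R_i=\omega_iw_i.$$

The polyhedron is

$$K=\{y:\ s_i-b_i(u_i+w_i)\le\theta_i\ \text{ for }1\le i\le m\},$$

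with barriers $\theta_i\ge0$ to be chosen. At the starting point, $\xi_0=1$ and all the other coordinates vanish. We have $\|A\|^2\le1/2$ and $\|B\|=1$, and $(0,0,0)$ satisfies (3). Hence (**H**) holds.

The $i$-th link works as follows. The variable $u_{i-1}$ pulls $\xi_i$ slowly forward, and $s_i$ follows. The barrier is placed where $s_i$ stands just before iteration $t_i$. That iteration pushes $s_i$ past the barrier, which forces $u_i$ and $w_i$ to move far, since $b_i$ is small. From then on, $u_i$ drives the next link, while $w_i$ keeps the residual $R_i$ large. The sizes involved are measured by

$$p_0=\alpha_1,\qquad p_i=2^{-8}\gamma_{t_i}\sqrt{\frac{\tau_{t_i}}{U_iT_i}}\;p_{i-1},\qquad\ell_i=p_i\sqrt{\frac{T_i}{V_i}}\le p_i\qquad(1\le i\le m). \tag{5}$$

We write $w_i(k)$, $R_i(k)$, and so on, for the values at $(x_k,y_k)$.

**Proposition 2** *The barriers $\theta_i\ge0$ can be chosen so that the sequence generated by* (4) *satisfies, for $1\le i\le m$:*

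(i) $w_i(t_i+1)\ge2\sqrt{T_i}\,p_i$.

(ii) $R_i(k)\ge0$ *for* $0\le k\le n$.

(iii) $R_i(k)\ge\frac34\ell_i$ *whenever $t_i<k\le n$ and $\sum_{t_i\le j<k}\tau_j\le V_i$.*

*Proof* Consider an auxiliary run of (4), in which the $i$-th inequality of $K$ is imposed only at the iterations $k\ge t_i$, with $\theta_i=s_i(t_i)$. This defines the sequence and the barriers recursively. We prove (i)–(iii) for this run, and check at the end that it coincides with the true one.

*Step 1: One iteration.* Fix $k$, write $\gamma=\gamma_k$ and $\tau=\tau_k$, and denote the values at $k+1$ by a superscript $+$. The forward step is

$$\xi_0^+=\xi_0-\gamma\alpha_1P_1,\qquad\xi_i^+=\xi_i+\gamma v_i,\quad\text{where}\quad v_i=\alpha_iP_i-\tfrac12Q_i.$$

The optimality conditions for the backward step provide numbers $\nu_i\ge0$, with $\nu_i=0$ if $k<t_i$, such that

$$s_i^+=s_i+\tau Q_i^+-\nu_i,\qquad u_i^+=u_i-\tau\beta_iP_{i+1}^++b_i\nu_i,\qquad(1+\tau\omega_i^2)w_i^+=w_i+b_i\nu_i, \tag{6}$$

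where $P_{m+1}=0$. It follows that

$$(1+\tau)Q_i^+=Q_i+\tfrac\gamma2v_i+\nu_i, \tag{7}$$

and that

$$\begin{aligned}P_1^+&=(1-2\gamma\alpha_1^2)P_1+\tfrac\gamma2\alpha_1Q_1,\\(1+\tau\beta_{i-1}^2)P_i^+&=(1-\gamma\alpha_i^2)P_i+\tfrac\gamma2\alpha_iQ_i+\beta_{i-1}b_{i-1}\nu_{i-1}\qquad(i\ge2).\end{aligned}$$

The earlier links enter the last equation only through a nonnegative term. Setting $\beta_0=0$, we obtain

$$P_i^+\ge(1-2\gamma\alpha_i^2-\tau\beta_{i-1}^2)P_i\qquad\text{whenever }P_i\ge0\text{ and }Q_i\ge0. \tag{8}$$

*Step 2: Links at rest.* The coordinates $u_i$, $w_i$ and $(\xi_j,s_j,u_j,w_j)_{j>i}$ appear only in $R_i$ and $(P_j,Q_j,R_j)_{j>i}$, and these components involve no other coordinates. Before iteration $t_i$, no inequality involving them is imposed. Hence they vanish at $(x_k,y_k)$ for $k\le t_i$.

If $i<m$, this gives $v_{i+1}(t_i)=0$. By (6) and (7), the quantities $\xi_{i+1}$, $Q_{i+1}$ and $s_{i+1}$ still vanish at $t_i+1$. In particular,

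$$P_{i+1}(t_i+1)=\beta_iu_i(t_i+1). \tag{9}$$

*Step 3: Approaching the barrier.* We argue by induction on $i$. Put $k_0=t_{i-1}+1$ and assume that $P_i(k_0)\ge p_{i-1}$, which is true for $i=1$. Let $\bar P(k)=\max_{k_0\le j\le k}P_i(j)$. We claim that

$$P_i(k)\ge\tfrac12\bar P(k)\quad\text{and}\quad0\le Q_i(k)\le\tfrac12\alpha_i\bar P(k)\qquad\text{for }k_0\le k\le t_i. \tag{10}$$

Observe that (10) implies

$$\tfrac14\alpha_i\bar P(k)\le v_i(k)\le\alpha_i\bar P(k). \tag{11}$$

The claim holds at $k_0$, because $Q_i(k_0)=0$. Suppose it holds up to some $k<t_i$. Then (7) and (11) give

$$0\le Q_i(k+1)\le\frac{1+\gamma_k}{1+\tau_k}\cdot\frac{\alpha_i\bar P(k)}2\le\frac{\alpha_i\bar P(k+1)}2.$$

Moreover, the definitions of $\alpha_i$ and $\beta_{i-1}$ give

$$\sum_{t_{i-1}<j<t_i}\big(2\gamma_j\alpha_i^2+\tau_j\beta_{i-1}^2\big)\le\frac14+\frac14.$$

We iterate (8) and use the inequality $\prod(1-\varepsilon_j)\ge1-\sum\varepsilon_j$, valid for $\varepsilon_j\in[0,1]$. This yields $P_i(k+1)\ge\frac12P_i(j)$ for $k_0\le j\le k$, and proves (10).

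*Step 4: The marked iteration.* Take $k=t_i$, and set $\tilde Q=Q_i+\frac\gamma2v_i$. By (10) and (11), $\tilde Q\ge\gamma\alpha_ip_{i-1}/8$. We have $u_i=w_i=0$, $\tau\beta_i^2\le1/4$ and $\tau\omega_i^2\le1/4$. Hence (6) and (9) show that both $u_i^+$ and $w_i^+$ lie in $[\frac45b_i\nu_i,\,b_i\nu_i]$.

Since $s_i=\theta_i$, Eqs. (6) and (7), along with the $i$-th inequality of $K$, give

$$\frac{\tau\tilde Q-\nu_i}{1+\tau}=s_i^+-\theta_i\le b_i(u_i^++w_i^+)\le2b_i^2\nu_i=\frac{\nu_i}{2\tau}.$$

As $\tau\ge1$, we deduce that $\nu_i\ge\tau\tilde Q/2$. Therefore

$$\min\{u_i^+,w_i^+\}\ge\frac{\gamma\sqrt\tau\,\alpha_ip_{i-1}}{40}\ge2\sqrt{T_i}\,p_i,$$

because $40\sqrt8\le2^7$. This is (i). If $i<m$, then (9) gives $P_{i+1}(t_i+1)\ge p_i$, which completes the induction.

*Step 5: Conclusion.* The last equation in (6) shows that $w_i$ remains nonnegative, which is (ii). It also gives $w_i^+\ge(1-\tau\omega_i^2)w_i$. Since $V_i\omega_i^2=1/4$ and $R_i(t_i+1)\ge\ell_i$, we obtain (iii).

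Finally, Step 2, (6) and (10) show that $s_i(k)$ is nondecreasing for $k\le t_i$. For these $k$, we have $0\le s_i(k)\le\theta_i$ and $u_i(k)=w_i(k)=0$. Thus $\theta_i\ge0$, and each inequality of $K$ holds even before it is imposed. Every $y_{k+1}$ belongs to $K$ and minimizes the function in (4) over a set containing $K$. The auxiliary run is therefore the true one. □

We now choose the marked indices. Until Sect. 3.3, we take $\tau_k=\gamma_k$ and set

$$W=2^{28}n,\qquad\ell_0=\frac1{4\sqrt W}.$$

The next lemma is where it matters that the exponent $3/2$ is larger than $1$.

**Lemma 3** *Let $I\subset\{0,\dots,n-1\}$ satisfy $\sum_{k\in I}\gamma_k>W$, and let $N(h)=\#\{k\in I:\gamma_k>h\}$. Then $N(h)\,h^{3/2}\ge2^{11}W$ for some $h\in[1,W]$.*

*Proof* Otherwise, we would have

$$W\le\sum_{k\in I}\min\{\gamma_k,W\}=\int_0^WN(h)\,dh\le2^{26}n+2^{11}W\int_{2^{26}}^\infty h^{-3/2}\,dh=\frac W4+\frac W2,$$

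which is impossible. □

**Proposition 4** *There are marked indices $t_1<\dots<t_m$ (possibly none) and integers $0=i_0<\dots<i_J=m$ with the following properties, where $e_j=t_{i_j}$ and $e_{J+1}=n$:*

(i) $\sum_{e_j<k<e_{j+1}}\gamma_k\le W$ *for* $0\le j\le J$.

(ii) *The numbers $V_i=\gamma_{t_i}+W$ satisfy $V_i\ge T_i$, and give $\ell_{i_j}\ge2^j\ell_0$ for $0\le j\le J$.*

*Proof* Start from $e_0=-1$. Given $e_j$, stop and put $J=j$ if $\sum_{e_j<k<n}\gamma_k\le W$. Otherwise, let $l$ be the least index such that $\sum_{e_j<k\le l}\gamma_k>W$, and apply Lemma 3 to $I=\{e_j+1,\dots,l\}$. Mark the $N=N(h)\ge1$ indices of $I$ with $\gamma_k>h$, and let $e_{j+1}$ be the last of them. Property (i) follows from the minimality of $l$ and the stopping rule. It implies that $V_i\ge T_i$. If $m\ge1$, it also gives $U_1\le2W$, so that $p_0\ge\ell_0$.

Fix $j<J$, let $h$ and $N$ be the numbers chosen at that stage, and let $i$ range over $i_j<i\le i_{j+1}$. Put $S_i=T_i/\gamma_{t_i}$ for $i<i_{j+1}$, and $S_i=V_i/\gamma_{t_i}$ for $i=i_{j+1}$. By (5),

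$$\ell_{i_{j+1}}=p_{i_j}\prod_i\frac{2^{-8}\gamma_{t_i}}{\sqrt{U_iS_i}}.$$

Property (i) gives $(N-1)h\le W$, whence $N\le2W/h$. It also gives

$$\sum_iU_i\le N+W\le2W,\qquad\sum_iS_i\le N+\frac{2W}h\le\frac{4W}h.$$

Applying the arithmetic–geometric mean inequality to both sums, we obtain

$$\ell_{i_{j+1}}\ge\ell_{i_j}\left(\frac{Nh^{3/2}}{2^8\sqrt8\,W}\right)^N\ge\ell_{i_j}\big(\sqrt8\big)^N\ge2\ell_{i_j},$$

which proves (ii). □

*Proof of Theorem 1* Take the chain given by Propositions 4 and 2. If $m=0$, take instead $X=\mathbf R$, $A=0$, $x_0=0$, and no links. Append to $y$ an unconstrained coordinate $w_0$, starting at $1$, and append to the residual the component $R_0=\ell_0w_0$. Then

$$R_0(k)=\ell_0\prod_{j<k}(1+\gamma_j\ell_0^2)^{-1}$$

is always positive, and is at least $\frac34\ell_0$ for $k\le e_1$, by Proposition 4(i).

Now multiply the starting point and the polyhedron by $1/2$, and call the new polyhedron $K$ again. All the iterates are multiplied by $1/2$, and the starting point has norm at most $1$. Define $z\in Z$ and a linear function $\varphi$ of $y$ alone by

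$$\varphi(y)=\langle z,Ax+By\rangle=\frac23\sum_{j=0}^J2^{-j}R_{i_j}.$$

We have $\|z\|\le1$ and $A^*z=0$. Each $k\in\{0,\dots,n\}$ satisfies $e_j<k\le e_{j+1}$ for some $j$. For this $j$, Propositions 2 and 4 (or the bound on $R_0$, if $j=0$) give $R_{i_j}(k)\ge\frac38\,2^j\ell_0$. The other terms of $\varphi$ are nonnegative, and so

$$\varphi(y_k)\ge\delta:=\frac{\ell_0}4=\frac{2\kappa}{\sqrt n}\qquad\text{for }0\le k\le n. \tag{12}$$

Finally, replace $\iota_K$ by

$$g(y)=\iota_K(y)+\frac1{2\delta}\max\{\delta-\varphi(y),0\}^2.$$

The added term is nonnegative and vanishes at each $y_k$. Hence the iterates of (1)–(2) are unchanged, for all $\lambda_k>0$. Since $\varphi$ vanishes at feasible points, $F^*=\delta/2$. The gradient of the added term at $0$ is $-B^*z$, so $(0,0,z)$ satisfies (3), and (**H**) holds.

Let $(x,y)$ be a convex combination of the iterates. Then $y\in K$ and $\varphi(y)\ge\delta$, by (12). This gives $\|r(x,y)\|\ge\delta$ and $F(x,y)-F^*=-\delta/2$. Let $z^*$ be any multiplier. Since $\varepsilon y\in K$ for $\varepsilon\in[0,1]$, we have

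$$0\le\lim_{\varepsilon\downarrow0}\frac{d_{z^*}(\varepsilon x,\varepsilon y)}\varepsilon=-\varphi(y)+\langle z^*,r(x,y)\rangle.$$

Therefore $d_{z^*}(x,y)\ge-\delta/2+\varphi(y)\ge\delta/2$. □

**Remark 5** By appending two coordinates that start at zero, each with its own residual component, we may arrange that $\|A\|=\|B\|=1$. Knowing these norms exactly is thus of no help in designing the schedule.

### 3.1 Convergence rate

The order in Theorem 1 is attained by the last iterate. The argument is standard, once the staggered distance $D_k$ of [13] is used.

**Proposition 6** *Let* (**H**) *hold and let $z^*$ be as in $(\mathbf H_2)$. For $n\ge2$, take $\gamma_k=1/2$ and $\lambda_k=1/(2\sqrt n)$. Then*

$$\max\Big\{\|r(x_n,y_n)\|,\ |F(x_n,y_n)-F^*|,\ d_{z^*}(x_n,y_n)\Big\}\le\frac{21}{\sqrt n}.$$

*Proof* Write $\lambda=\lambda_k$, $\Phi=\lambda(F-F^*)+\frac14\|r\|^2$, $\Phi_k=\Phi(x_k,y_k)$ and

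$$D_k=\|x_k-x^*\|^2+\|y_{k-1}-y^*\|^2.$$

For $k\ge1$, the vector $(x_k-x_{k+1},y_{k-1}-y_k)$ belongs to $\partial\Phi(x_k,y_k)$. Since $\Phi(x^*,y^*)=0$, the subdifferential inequality yields

$$\Phi_k\le\tfrac12(D_k-D_{k+1})+\tfrac12\|x_{k+1}-x_k\|^2.$$

The gradient of $\Phi(\cdot,y_k)$ is $1$-Lipschitz, so

$$\Phi_{k+1}\le\Phi(x_{k+1},y_k)\le\Phi_k-\tfrac12\|x_{k+1}-x_k\|^2.$$

Thus $(\Phi_k)_{k\ge1}$ is nonincreasing, and summation gives $(n-1)\Phi_n\le D_1/2$. As $I-\lambda\nabla f$ is nonexpansive,

$$\|x_1-x^*\|\le\|x_0-x^*\|+\lambda\|A^*z^*\|+\tfrac12\|r(x_0,y_0)\|\le3.$$

Hence $D_1\le10$ and $\Phi_n\le10/n$.

Put $a=\sqrt n\,(F(x_n,y_n)-F^*)$ and $b=\sqrt n\,\|r(x_n,y_n)\|$. We have shown that $a+b^2/2\le20$, while $d_{z^*}\ge0$ gives $a\ge-b$. It follows that $b\le8$, $|a|\le20$ and $\sqrt n\,d_{z^*}(x_n,y_n)\le a+b\le21$. □

To treat infinite schedules, we combine the instances built above. Multiplying the starting point by $\eta>0$ and replacing $g$ by $\eta^2g(\cdot/\eta)$ multiplies the iterates and multipliers by $\eta$, and the divergence by $\eta^2$.

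Given a sequence of these instances, scaled by factors $\eta_q$ with $\sum\eta_q^2\le1$, we form their Hilbert *direct sum*: the operators are block diagonal, and the objective functions are added. Each unscaled $g$ is nonnegative with $g(0)\le1$, so the sum is proper, lower-semicontinuous and convex. Hypothesis (**H**) holds with the origin as a solution. The method acts on each summand separately, because the minimizer in (2) must be optimal in each of them.

**Corollary 7** *For every positive sequence $(\gamma_k)_{k\ge0}$, there is an infinite-dimensional instance satisfying* (**H**) *such that*

$$\min\big\{\|r(x,y)\|,\ d_{z^*}(x,y)\big\}\ge\frac{\kappa}{6\sqrt n\,(\log_22n)^2}$$

*for all $n\ge1$, all positive step sizes, every multiplier $z^*$, and every convex combination $(x,y)$ of $(x_0,y_0),\dots,(x_n,y_n)$.*

*Proof* Take the direct sum of the instances of Theorem 1 for the horizons $2^q$, $q\ge1$, with $\eta_q=1/(2q)$. The components of a multiplier are multipliers for the summands. Hence both $\|r\|^2$ and $d_{z^*}$ are sums of nonnegative contributions. If $2^{q-1}\le n<2^q$, the $q$-th summand gives the lower bound $\eta_q^2\kappa2^{-q/2}$ for $\|r\|$ and for $d_{z^*}$. The result follows, since $2^q\le2n$. □

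With $\lambda_k=1/(\sqrt k\log k)$ for $k\ge2$, the rate in [13, Theorem 11] is $O(n^{-1/2}\log n)$. Even with a constant that depends on the instance, a predetermined schedule can therefore improve it by logarithmic factors at most.

### 3.2 Boundedness of the iterates

The chains also limit how far the condition $\gamma<2/\|A\|^2$ can be relaxed in the convergence theorem of [13].

**Theorem 8** *Let $(\gamma_k)$ and $(\lambda_k)$ be positive sequences such that* (1)–(2) *generates a bounded sequence on every instance satisfying* (**H**), *including the infinite-dimensional ones. Then*

$$\sum_{k<n}\gamma_k=O(n)\qquad\text{and}\qquad\gamma_n=O(n^{2/3}).$$

*Proof* There is a constant $C$ such that $2\sqrt{T_m}\,p_m\le C$ for every chain built on an initial segment of $(\gamma_k)$. Otherwise, for each $q\ge1$, we could pick a chain with $2\sqrt{T_m}\,p_m\ge4^q$. By Proposition 2(i), the direct sum of these chains with $\eta_q=2^{-q}$ would have unbounded iterates.

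Write $\Gamma_n=1+\sum_{k<n}\gamma_k$. If $\gamma_n\ge1$, the chain with horizon $n+1$ and the single marked index $n$ gives $2^{-7}\gamma_n^{3/2}/(\sqrt8\,\Gamma_n)\le C$. Hence there is $C_1$ such that

$$\gamma_n\le C_1\Gamma_n^{2/3}\qquad\text{for all }n. \tag{13}$$

Next, apply Proposition 4 with horizon $n$. If $J\ge1$, then

$$C\ge2\sqrt{T_m}\,p_m=2\sqrt{V_m}\,\ell_m\ge2\sqrt W\,2^J\ell_0=2^{J-1}.$$

Thus $J$ is bounded independently of $n$. Proposition 4(i) and (13) give

$$\Gamma_n\le1+(J+1)2^{28}n+JC_1\Gamma_n^{2/3}.$$

This implies $\Gamma_n=O(n)$, and (13) completes the proof. □

### 3.3 Weaker proximal terms

One may try to escape Theorem 1 by weakening the proximal term. Let us replace its coefficient $1/(2\lambda_k)$ in (2) by $\gamma_k/(2\lambda_k\tau_k)$, where $\tau_k\ge\gamma_k$. On feasibility problems, this is iteration (4). The following result covers, for example, $\tau_k=\rho\gamma_k$ with any $\rho\ge1$, and any constant $\tau_k\ge\max_j\gamma_j$.

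**Theorem 9** *Let $n\ge1$ and $0<\gamma_k\le\tau_k<+\infty$ for $0\le k<n$. Assume that $\gamma_j<\gamma_k$ implies $\tau_j\le\tau_k$. Then there is a finite-dimensional polyhedral feasibility instance satisfying* (**H**) *on which* (4) *gives*

$$\|r(x_n,y_n)\|\ge\frac\kappa{\sqrt n\,\log2n}.$$

*Proof* For $h\ge1$, set

$$N(h)=\#\{k<n:\gamma_k>h\},\qquad M(h)=n+\sum_{k<n}\min\{\gamma_k,h\}.$$

Let $G$ be the set of those $h\ge1$ for which either $N(h)=0$ or $hN(h)\ge2^8\sqrt{nM(h)}$. Since $M(h)\le2nh$, the set $G$ contains $2^{17}n^2$. Put $h_0=\inf G$.

The function $M$ is continuous and piecewise affine, with slope $N$. Hence $(\sqrt M)'(h)\le2^7\sqrt n/h$ almost everywhere on $[1,h_0)$, and

$$\sqrt{M(h_0)}\le\sqrt{2n}+2^7\sqrt n\,\log(2^{17}n^2)\le2^{12}\sqrt n\,\log2n.$$

Choose $h\in G$ with $h\le2h_0$, and write $N=N(h)$ and $M=M(h)\le2M(h_0)$. It suffices to find an instance with $\|r(x_n,y_n)\|\ge\frac34(8M)^{-1/2}$.

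If $N=0$, then $\sum\gamma_k\le M$. Take $X=Y=Z=K=\mathbf R$, $A=(2M)^{-1/2}$, $B=0$ and $(x_0,y_0)=(1,0)$. The final residual is $A\prod_k(1-\gamma_k/(2M))\ge(8M)^{-1/2}$.

If $N\ge1$, mark all the indices with $\gamma_k>h$, and take $V_i=T_i$. We have $\sum_iU_i\le M$. The ordering assumption gives $T_i/\tau_{t_i}\le t_{i+1}-t_i$, so that $\sum_iT_i/\tau_{t_i}\le n$. By (5) and the arithmetic–geometric mean inequality,

$$\ell_N=p_N\ge p_0\left(\frac{hN}{2^8\sqrt{nM}}\right)^N\ge p_0\ge\frac1{\sqrt{8M}}.$$

We conclude by Proposition 2(iii), with $i=N$ and $k=n$. □

## 4 Illustration

We first isolate the amplification in the simplest case, and measure its effect on the silver schedule. We then compare the method with its variant without a proximal term.

### 4.1 Two examples

#### 4.1.1 One long step in the plane

Take $f=g=0$, $\gamma_0=\gamma\ge1$, and the constraint $x-\gamma^{-1/2}y=0$ in $\mathbf R^2$. From $(x_0,y_0)=(1,0)$, one iteration gives

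$$x_1=1-\gamma,\qquad y_1=\tfrac12\sqrt\gamma\,(1-\gamma),\qquad r(x_1,y_1)=\tfrac12(1-\gamma).$$

The proximal step halves the residual, but moves the point by an amount of order $\gamma^{3/2}$. Here most of this motion is parallel to the line of solutions, so the residual does not detect it. In a chain, the same motion becomes the input of the next link.

#### 4.1.2 The silver schedule

Let $\varrho=1+\sqrt2$. The silver schedule is $\gamma_k=1+\varrho^{a(k+1)-1}$, where $2^{a(j)}$ is the largest power of $2$ dividing $j$. Its first $2^j-1$ terms add up to $\varrho^j-1$ (see [3, Lemma 6]).

For $n\ge2^{18}$, mark the indices $k<n$ such that $2^{18}$ divides $k+1$, and take $\tau_k=\gamma_k$ and $V_i=T_i$. Then $U_i=\varrho^{18}$, $\gamma_{t_i}\ge\varrho^{17}$ and $T_i/\gamma_{t_i}\le1+\varrho<4$. By (5), $p_i/p_{i-1}\ge2^{-9}\varrho^8>2$. Proposition 2 provides an instance satisfying (**H**) with

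$$\|r(x_n,y_n)\|\ge\frac{3}{4\sqrt8\,\varrho^9}\;2^{\lfloor n/2^{18}\rfloor}.$$

With this schedule, the worst-case residual of (1)–(2) grows exponentially.

### 4.2 Benchmark: exact minimization in the second block

Consider a finite-dimensional polyhedral feasibility instance satisfying (**H**). Delete the proximal term, so that $y_k$ minimizes $\|r(x_k,\cdot)\|$ over $K$ for every $k\ge0$. Then (1) is the gradient method for

$$\psi(x)=\tfrac12\operatorname{dist}(Ax,\,c-BK)^2,$$

which is convex, has a $1$-Lipschitz gradient, and attains its minimum value $0$ at $x^*$. For any such function and $n=2^j-1$, the silver schedule gives $\psi(x_n)\le\frac12n^{-\log_2\varrho}\|x_0-x^*\|^2$ (see [1] or [3, Theorem 1]). Hence

$$\|r(x_n,y_n)\|\le n^{-\frac12\log_2\varrho}\le n^{-0.635}.$$

This variant corresponds formally to $\tau_k=+\infty$, whereas the bound in Theorem 9 is uniform over all finite constants $\tau_k\ge\max_j\gamma_j$. In the worst case over this class of problems, a fixed proximal term, however small, thus removes the polynomial gain.

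**Remark 10** Our instances depend on the schedule $(\gamma_k)$, and their dimension may grow with $n$. The results do not cover relaxation parameters that are random or chosen from the iterates, fixed dimensions, the special case $B=-I$, or the reverse order of the two subiterations. We also do not know whether the logarithm in Theorem 9 is necessary.
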